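# Sequential Shortest Path Interdiction against an Informed and Strategic Evader

Claude

*Autonomous unpublished manuscript*

A leader repeatedly blocks arcs of a network whose cost distribution she does not know, and learns only from the paths that an evader then takes. We study evaders who see the current state of every arc and may choose paths in order to mislead. Costs are bounded, each arc has finitely many states, and the leader sees the states and costs of the traversed arcs. We introduce a hierarchy of linear programming values $W_1\le W_2\le\cdots$, which starts at the interdiction value under worst-case correlation. On any network with $m$ uncertain arcs, we give a policy whose regret relative to $W_k$ over $T$ periods is $\tilde O(\sqrt{m^kT})$ against every evader. Here $k$, the number of states, and the number of uncertain arcs per path are fixed. In the worst case this rate is optimal up to logarithms. Conversely, every acyclic instance can be expanded into arbitrarily large instances with the same hierarchy. On these, the best average cost that the leader can guarantee over $(\text{number of arcs})^\alpha$ periods converges to exactly $W_{\lfloor\alpha\rfloor}$, for every non-integer $\alpha>1$. The expansion preserves independence across arcs.

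*Key words:* Network interdiction, Multi-armed bandits, Strategic evader, Linear programming hierarchies

## 1. Introduction

**Motivation and Objective.** Borrero, Sauré and Trigo (henceforth BST) study a leader who blocks up to $K$ arcs per period to raise the cost that an evader pays to cross a network. She learns the cost distribution from the evader's paths. Their analysis rests on two assumptions. The evader does not see the current costs, so the leader's observations are unbiased. The evader also always takes a path of least expected cost, so each path is a truthful statement about the means.

Both assumptions are doubtful in smuggling applications. A smuggler may know today's weather and patrols, and may pass up a good route to keep it secret. Such an evader selects the leader's data after looking at it.

Given unlimited time, the leader can overcome this by treating every interdiction as an arm of an adversarial bandit. The number of arms, however, is exponential in $K$. We ask what she can secure in a number of periods that is *polynomial in the size of the network*.

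**Model.** Each of $m$ uncertain arcs has a cost range of length at most one. In each period it is in one of $r$ states, which determines its mean cost. A path contains at most $L$ uncertain arcs. The evader sees all current states and may follow any strategy. The leader sees states and costs only along the chosen path. Taking $r=1$ and a myopic evader gives the model of BST with bounded costs.

**Main contributions.** The evader cannot display a configuration of states more often than it occurs. Imposing this restriction on all configurations of at most $k$ arcs gives a linear program for the evader. We write $W_k$ for the resulting interdiction value, which is at most the full-information value $V$.

Our first contribution is a policy that secures $W_k$ per period against every evader, up to a total regret of
$$10L\sqrt{k\,(mrL)^k\,T\ln(2mrT)}$$
(Theorem 3). The bound holds on every network and does not depend on $K$. It allows correlated, and even adversarially chosen, states. For fixed $k$, its dependence on $m$ and $T$ is optimal up to the logarithm, already when $L=k$, $r=2$ and $T\ge m^k$ (Theorem 2).

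Our second contribution shows that the hierarchy is intrinsic to the problem. Every acyclic instance has *camouflaged* versions that have the same values $W_k$ and at least the same $V$, and on which no policy can pass level $k$ early (Theorem 1). As these networks grow, their best guaranteed average cost satisfies
$$\text{value over } |A|^{\alpha}\text{ periods}\ \longrightarrow\ W_{\lfloor\alpha\rfloor}\qquad\text{for every non-integer }\alpha>1,$$
where $|A|$ is their number of arcs (Corollary 1). The learning curve is thus a staircase with jumps at integer exponents. It can have any prescribed number of jumps, even with independent Bernoulli costs. When $r=1$, the first level already equals $V$, so the staircase does not appear in the model of BST.

The lower bounds are worst-case statements about constructed networks. All bounds concern periods of interaction, and we make no claim of polynomial running time.

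**Organization of the manuscript.** Section 2 discusses earlier work. Section 3 defines the model and the hierarchy. Section 4 gives the limits on performance, Section 5 gives the matching policy, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$. The network $G$ is directed, has arc set $A$, and may have parallel arcs. For $B\subseteq A$, the set of source–sink paths avoiding $B$ is $\mathcal P(B)$. The notation $\tilde O$ hides logarithmic factors.

## 2. Literature Review

**Network Interdiction.** Borrero et al. (2016) introduced sequential interdiction with unknown deterministic costs, and Yang et al. (2021) studied it under weaker feedback. Ketkov and Prokopyev (2020) considered strategic evaders in the deterministic model. Nguyen and Smith (2022) let the evader see random costs in a single-period problem with a known distribution.

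The closest work is BST. For an uninformed, myopic evader they give a logarithmic lower bound on regret, and they adapt Thompson sampling and upper confidence bound policies. Their asymptotic analysis holds the network fixed, whereas we let it grow with the horizon.

**Multi-armed bandit.** O'Donoghue et al. (2021) and Ito et al. (2026) bound regret relative to the value, or the pure maximin value, of an unknown game against an arbitrary opponent. Their noise has mean zero given both players' actions, which fails when the opponent sees the state first. In semi-bandit stochastic optimization (Hu and Ghuge 2026), a variable is selected before its value is seen. Work on self-selection bias, such as Gaitonde and Mossel (2024), allows selection on realized values under a known rule.

Appel and Kosoy (2025) study a general framework in which an adversary picks the law of each observation from a convex set. Our problem is of this type. They bound regret through a decision-estimation coefficient, built on the idea that one model may imitate another. That idea goes back to the non-revealing strategies of Aumann and Maschler (1995). To our knowledge, none of these works identifies the value attainable at each polynomial horizon.

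**Related techniques.** Our first level and its dual are the bound with given marginals of Meilijson and Nádas (1979); see also Agrawal et al. (2012). The higher levels are in the spirit of Sherali and Adams (1990). For independent states, the top level is the spread condition of Talagrand (2010) and Frankston et al. (2021), and Lemma 1(iii) uses the second-moment calculation customary for spread measures.

Expanding an arbitrary instance into a hard one follows the approach of Vondrák (2013). Our policy combines upper confidence bounds (Auer et al. 2002a) with log-barrier mirror descent (Foster et al. 2016, Wei and Luo 2018). The proof of Theorem 2 ends with the argument of Auer et al. (2002b).

## 3. Model formulation

In period $t\in[T]$ the leader blocks $B^t\in\mathcal B:=\{B\subseteq A:|B|\le K\}$, and the evader then takes $S^t\in\mathcal P(B^t)$. We assume that $\mathcal P(B)\neq\emptyset$ for all $B\in\mathcal B$.

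The cost $c_a^t$ of arc $a$ lies in $[l_a,u_a]$, where $u_a-l_a\le1$. An arc is *uncertain* if $l_a<u_a$ and *known* otherwise. There are $m$ uncertain arcs, and $L\ge1$ is the largest number of them on a path.

Each uncertain arc has a state $\sigma_a^t\in[r]$. The vector $\sigma^t$ has law $F$ and is independent of the past and of the leader's current randomization. Its coordinates may be dependent. State $i$ of arc $a$ has mean cost $\mu_a(i)$. An *instance* consists of $G$, $K$, the cost bounds, $F$ and $\mu$.

**The evader's response.**

**Assumption 1 (A1).** *The evader chooses $S^t$ by any rule that uses the instance, the leader's policy, the past, $B^t$ and $\sigma^t$. Given everything up to and including this choice, the cost of an uncertain arc $a$ has mean $\mu_a(\sigma_a^t)$.*

**The interdictor's decision.**

**Assumption 2 (A2).** *The leader knows $G$, $K$, $r$, $T$ and the cost bounds, but neither $F$ nor $\mu$. She may randomize. After period $t$ she sees $S^t$, and $(\sigma_a^t,c_a^t)$ for each uncertain $a\in S^t$.*

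If costs take finitely many values and the evader sees them, the state is simply the cost. Then A2 is the feedback assumed by BST.

The leader wants to maximize the average cost
$$C(T):=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{a\in S^t}c_a^t .$$
Let $V(B)$ be the expected length of a shortest path in $\mathcal P(B)$ when uncertain arcs have lengths $\mu_a(\sigma_a)$ and $\sigma\sim F$. The *full-information value* is $V:=\max_{B\in\mathcal B}V(B)$. A leader who knows the instance can guarantee $V$ and no more. We also write
$$u(B):=\min_{S\in\mathcal P(B)}\sum_{a\in S}u_a,\qquad \bar u:=\max_{B\in\mathcal B}u(B).$$

**A hierarchy of values.** A *pattern* $\xi$ is a set of pairs $(a,i)$, with $a$ uncertain and $i\in[r]$, that has at most one pair per arc. We identify $\sigma$ with the pattern $\{(a,\sigma_a)\}$ and put $F(\xi):=\Pr(\xi\subseteq\sigma)$. Let $\Xi_k$ be the set of nonempty patterns with at most $k$ pairs.

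A *record* $\omega=(S,x)$ is a path together with a pattern on some of its uncertain arcs. Its cost $\mu(\omega)$ charges $\mu_a(i)$ for each $(a,i)\in x$, and $u_a$ for every other arc of $S$. Let $\Omega(B)$ be the set of records with $S\in\mathcal P(B)$. Define
$$W_k(B):=\min\Big\{\mathbb E_Q\,\mu(\omega)\ :\ Q\text{ a law on }\Omega(B),\ \ Q(\xi\subseteq x)\le F(\xi)\ \ \forall\,\xi\in\Xi_k\Big\},\tag{1}$$
and $W_k:=\max_{B\in\mathcal B}W_k(B)$. The *level-$k$ regret* is $\mathcal R_k(T):=T\,(W_k-C(T))$.

**Lemma 1.** *For every $B\in\mathcal B$:*

*(i) $u(B)-L\le W_1(B)\le\dots\le W_L(B)=W_{L+1}(B)=\dots\le V(B)\le u(B)$.*

*(ii) $W_1(B)$ is the minimum of $V(B)$ over all state laws with the same single-arc marginals as $F$. In particular, $W_1=V$ when $r=1$.*

*(iii) If the states are independent across arcs, then $\bar u-W_L\le 2^L(\bar u-V)$.*

Part (iii) says that the top level keeps the evader's saving, measured from $\bar u$, within a factor $2^L$ of the least possible. The lower levels admit no such factor.

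**Example 1.** Take $L$ arcs in series, a bypass of known cost 1, and $K=0$. Each series arc independently costs 0 with probability $p\in(0,1)$ and 1 otherwise, and its state is its cost. The only record of cost below 1 shows $L$ zeros, and (1) lets it have frequency $p^k$ for $k\le L$. Hence $W_k=1-p^k$ and $V=1-p^L$. All $L$ levels are distinct. ■

The dual of (1) places a toll on each pattern. For $y\in\mathbb R_+^{\Xi_k}$, let
$$\varphi(B,y):=\min_{(S,x)\in\Omega(B)}\Big\{\mu(S,x)+\sum_{\xi\in\Xi_k:\ \xi\subseteq x}y_\xi\Big\}.$$

**Lemma 2.** $W_k(B)=\max\big\{\varphi(B,y)-\sum_{\xi\in\Xi_k}y_\xi F(\xi)\ :\ y\in[0,L]^{\Xi_k}\big\}.$

## 4. Limit on Achievable Performance

We expand an instance so that the evader can reproduce a solution of (1) while revealing nothing. The expansion uses only the cardinality budget of BST.

### 4.1. Switches

Consider an acyclic network in which no arc enters the source or leaves the sink. Suppose it contains $h$ disjoint groups of $q\ge2$ parallel uncertain arcs. We call each group a *switch* and its arcs *lanes*. The following modification forces the leader to leave at most one lane available in each switch.

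Let $D$ be the sum of $\max\{|l_a|,|u_a|\}$ over all arcs, and put $\Lambda:=2D+1$. In a switch from node $f$ to node $g$, precede lane $j$ by two arcs $f\to f_j\to g_j$ of known cost zero, so that the lane runs from $g_j$ to $g$. Call $(f_j,g_j)$ its *control*. Add nodes $b_1,\dots,b_{q-1}$ and the following *trap arcs*, each in $K+2$ parallel copies.

| Arc | Range | Known cost |
|---|---|---|
| source $\to f_j$, and $g_j\to$ sink | $j\le q$ | $\Lambda$ |
| $g_j\to b_j$ | $j\le q-1$ | $0$ |
| $b_j\to b_{j+1}$ | $j\le q-2$ | $0$ |
| $b_j\to f_{j+1}$ | $j\le q-1$ | $-3\Lambda$ |

Set the budget to $K+h(q-1)$. An action is *proper* if it leaves at most one control unblocked in every switch.

**Lemma 3.** *The resulting network is acyclic. An improper action leaves unblocked a path of known arcs with cost $-\Lambda$. Under a proper action, every unblocked path that uses a trap arc costs more than $D$.*

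Given a proper action, call a lane *live* if its control is unblocked. In a switch where all controls are blocked, declare lane 1 live. The action contains the $h(q-1)$ controls of the other lanes, and at most $K$ *extra* arcs.

**Remark 1.** Negative costs are only a convenience. Number the nodes in topological order, and add to each arc's cost a large fixed multiple of the increase in number along it. All costs become nonnegative, and all path costs shift by the same known constant. ■

### 4.2. Camouflaged instances

Fix an instance $I$ on an acyclic network, with every arc on some source–sink path. Fix integers $n\ge1$ and $q\ge2$. Replace each uncertain arc $a$ by a *gadget*. It begins with a *gate* arc of cost zero, which is followed, in parallel, by

- a *backup* arc of known cost $u_a$, and
- for each $i\in[r]$, $n$ switches of *type* $(a,i)$, each with $q$ lanes.

A known arc is its own gadget. Apply Section 4.1 to these $h=mrn$ switches. The arcs inserted before a lane belong to its gadget, and trap arcs belong to no gadget.

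A lane of type $(a,i)$ has bounds $[l_a,u_a]$ and two states. It costs exactly $\mu_a(i)$ when *open* and exactly $u_a$ when *closed*.

A hidden key $z\in[q]^h$ selects one *genuine* lane in each switch. The other lanes are *decoys* and are always open. The genuine lanes behave as follows in each period.

- If $F$ is a product law, a genuine lane of type $(a,i)$ is open with probability $F(\{(a,i)\})/n$, independently of the others.
- Otherwise, draw $\sigma\sim F$. Genuine lanes whose type is in $\sigma$ are open independently with probability $1/n$, and the rest are closed.

Call the resulting instance $I(n,q,z)$. Its network and cost bounds do not depend on $z$.

**Lemma 4.** *For fixed $I$, the instance $I(n,q,z)$ has $\Theta(nq)$ arcs and the same $L$ as $I$. It has the same value $W_k$ as $I$ for every $k\ge1$, and its full-information value is at least that of $I$. If $I$ has independent states, then $I(n,q,z)$ has independent states and costs.*

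### 4.3. Lower bounds on regret

**Theorem 1.** *Let $I$ be as in Section 4.2 and let $1\le k\le n$. There are evader strategies, one for each key $z$, such that every policy satisfies*
$$q^{-h}\sum_{z}C_z(T)\ \le\ W_k+L\left(\frac kn+T\binom{h}{k+1}q^{-(k+1)}\right),$$
*where $C_z(T)$ is the average cost in $I(n,q,z)$. This holds even if the leader knows everything except $z$.*

The evader plays a solution of (1), spread evenly over the switches. Decoys are open whenever they are needed, and the constraints of (1) ensure that any $k$ genuine lanes are jointly open often enough. The leader therefore learns nothing until she leaves $k+1$ genuine lanes live at once. An evader who best responds to her policy pays no more than this one does.

The next result concerns the rate at which a level can be approached.

**Theorem 2.** *Let $k\ge1$, $q\ge2$ and $T\ge q^k$. There is a family of instances on one network with $O(kq)$ arcs, $m=kq$, $L=k$, $r=2$, independent Bernoulli costs and $W_k=V$, with the following property. For every policy, some instance in the family and some evader give*
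$$\mathcal R_k(T)\ \ge\ \frac{3^{-k}}{16}\sqrt{(m/k)^k\,T}.$$

The gap between the hierarchy and $V$ does not depend on switches. It appears on parallel routes, the topology on which BST obtain bounded regret against their evader.

**Proposition 1.** *Let $\varepsilon\in(0,1)$, and take integers $q\ge4^{1/\varepsilon}$ and $n\ge2$. Put $K=(q-1)n$. Consider $qn$ parallel uncertain arcs, whose states are their costs, and $K+1$ further parallel arcs of known cost 1. A hidden set of $n$ uncertain arcs have independent costs, equal to 0 with probability $1/n$ and to 1 otherwise. The other uncertain arcs always cost 0. Then $V\ge1/4$, but for every policy some hidden set and some evader give $C(T)\le\varepsilon+T2^{-n}$.*

## 5. A Matching Policy

### 5.1. A toll-based policy

The leader cannot in general estimate $F(\xi)$, because the evader may hide occurrences of $\xi$. In Lemma 2, however, $F(\xi)$ is multiplied by a nonnegative toll and then subtracted. Hiding occurrences therefore makes the leader's estimate of the dual objective too optimistic, which is harmless in a regret analysis.

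The policy randomizes over pairs $(B,y)$. The tolls are only bookkeeping and are never charged. Put
$$M:=|\Xi_k|,\qquad \lambda:=\ln(2mrT),\qquad \beta:=\sqrt{\frac{L^{k+2}\,T}{2M\ln(MT)}}.$$

Let $\tau^t_{a,i}$ count the traversals of arc $a$ in state $i$ before period $t$, and let $\hat\mu_a^t(i)$ be their average cost. Set
$$\bar\mu_a^t(i):=\min\Big\{u_a,\ \hat\mu_a^t(i)+\sqrt{\lambda/\tau^t_{a,i}}\Big\},$$
with $\bar\mu_a^t(i):=u_a$ if $\tau^t_{a,i}=0$. Let $\varphi^t$ be $\varphi$ with $\bar\mu^t$ in place of $\mu$.

**Algorithm 1 (Level-$k$ policy).** Set $w_\xi^1=1/L$ for all $\xi\in\Xi_k$. In each period $t$:

1. Choose a law $\rho^t$ on $\mathcal B\times[0,L]^{\Xi_k}$ that maximizes
$$\mathbb E_\rho\,\varphi^t(B,y)+\beta\sum_{\xi\in\Xi_k}\big(\ln\mathbb E_\rho\, y_\xi-w_\xi^t\,\mathbb E_\rho\, y_\xi\big).\tag{2}$$
Put $\bar y^t:=\mathbb E_{\rho^t}\,y$.
2. Draw $(B^t,y^t)\sim\rho^t$ and block $B^t$.
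3. Observe $\omega^t=(S^t,x^t)$, where $x^t$ lists the states of all uncertain arcs of $S^t$. Put $X_\xi^t:=\mathbf 1\{\xi\subseteq x^t\}$.
4. Set $w_\xi^{t+1}:=(1+y_\xi^tX_\xi^t/\beta)/\bar y_\xi^t$, and update the cost estimates.

**Theorem 3.** *Under A1 and A2, for every instance, every evader, every $k\ge1$ and every $T\ge2$, Algorithm 1 satisfies*
$$\mathcal R_k(T)\ \le\ 10L\sqrt{k\,(mrL)^k\,T\ln(2mrT)}.$$
*The bound also holds if each $\sigma^t$ is chosen arbitrarily from the past, without access to the draw in Step 2 of period $t$. In that case $W_k$ is computed with $F$ equal to the average of the laws of $\sigma^1,\dots,\sigma^T$.*

**Remark 2.** Problem (2) is concave in $\rho$. Its linear subproblem maximizes $\varphi^t(B,y)$ minus a linear function of $y$. For $k=1$, this is the usual interdiction integer program (Israeli and Wood 2002) with additional continuous toll variables. The proof of Theorem 3 uses no graph structure, so it also covers followers who choose trees, matchings or other subsets with additive costs. ■

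### 5.2. The value at every polynomial horizon

For the camouflaged family of $I$, define the best guaranteed average cost
$$\operatorname{val}_{n,q}(T):=\sup_{\text{policies}}\ \min_z\ \inf_{\text{evaders}}\ C_z(T).$$

**Corollary 1.** *Fix an instance $I$ as in Section 4.2.*

*(i) Let $n=\lceil\ln q\rceil$, and let $A_q$ be the arc set of $I(n,q,z)$. For every non-integer $\alpha>1$,*
$$\lim_{q\to\infty}\operatorname{val}_{n,q}\big(\lceil|A_q|^\alpha\rceil\big)=W_{\lfloor\alpha\rfloor}.$$
*Algorithm 1 with $k=\lfloor\alpha\rfloor$ attains this limit.*

*(ii) Fix $\varepsilon\in(0,1)$ and $q\ge2^{(mr+1)/\varepsilon}$, so that the network has $\Theta(n)$ arcs. If $n\ge L/\varepsilon$ and $T\le\varepsilon2^n$, then $\operatorname{val}_{n,q}(T)\le W_L+2\varepsilon L$.*

**Example 2.** Camouflage the instance of Example 1. All uncertain costs are independent Bernoulli variables, and a leader who knows the key secures at least $1-p^L$. For non-integer $\alpha\in(1,L+1)$, a leader who must learn over $|A_q|^\alpha$ periods secures $1-p^{\lfloor\alpha\rfloor}$ in the limit. Each further factor of $|A_q|$ in the horizon multiplies the evader's saving by $p$, until level $L$ is reached. ■

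## 6. Conclusions

An informed evader can hide favorable conditions but cannot invent them. Checking this on groups of $k$ arcs secures $W_k$ after about $m^k$ periods, for fixed $k$, $r$ and $L$. On the camouflaged versions of any acyclic instance, no policy does asymptotically better at any horizon exponent below $k+1$.

Several questions remain open. Corollary 1 does not describe the transitions at integer exponents. Particular networks may allow faster learning than their camouflaged versions. We have not optimized the dependence on $r$ and $L$, and we have not treated states that stay hidden after an arc is traversed.

## References

Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012), 'Price of correlations in stochastic optimization', *Operations Research* **60**(1), 150–162.

Appel, A. and Kosoy, V. (2025), 'Regret bounds for robust online decision making', *Conference on Learning Theory*. arXiv:2504.06820.

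Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002a), 'Finite-time analysis of the multiarmed bandit problem', *Machine Learning* **47**, 235–256.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002b), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing* **32**(1), 48–77.

Aumann, R. J. and Maschler, M. (1995), *Repeated Games with Incomplete Information*, MIT Press.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Sauré, D. and Trigo, N., 'Optimal sequential stochastic shortest path interdiction', manuscript.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K. and Tardos, É. (2016), 'Learning in games: Robustness of fast convergence', *Advances in Neural Information Processing Systems*.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021), 'Thresholds versus fractional expectation-thresholds', *Annals of Mathematics* **194**(2), 475–495.

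Gaitonde, J. and Mossel, E. (2024), 'Sample-efficient linear regression with self-selection bias', arXiv:2402.14229.

Hu, T. and Ghuge, R. (2026), 'Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback', arXiv:2610.17320.

Israeli, E. and Wood, R. K. (2002), 'Shortest-path network interdiction', *Networks* **40**(2), 97–111.

Ito, S., Luo, H., Maiti, A., Tsuchiya, T. and Wu, Y. (2026), 'Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret', arXiv:2602.06348.

Ketkov, S. S. and Prokopyev, O. A. (2020), 'On greedy and strategic evaders in sequential interdiction settings with incomplete information', *Omega* **92**, 102161.

Meilijson, I. and Nádas, A. (1979), 'Convex majorization with an application to the length of critical paths', *Journal of Applied Probability* **16**(3), 671–677.

Nguyen, D. H. and Smith, J. C. (2022), 'Network interdiction with asymmetric cost uncertainty', *European Journal of Operational Research* **297**(1), 239–251.

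O'Donoghue, B., Lattimore, T. and Osband, I. (2021), 'Matrix games with bandit feedback', *Uncertainty in Artificial Intelligence*.

Sherali, H. D. and Adams, W. P. (1990), 'A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems', *SIAM Journal on Discrete Mathematics* **3**(3), 411–430.

Talagrand, M. (2010), 'Are many small sets explicitly small?', *ACM Symposium on Theory of Computing*.

Vondrák, J. (2013), 'Symmetry and approximability of submodular maximization problems', *SIAM Journal on Computing* **42**(1), 265–304.

Wei, C.-Y. and Luo, H. (2018), 'More adaptive algorithms for adversarial bandits', *Conference on Learning Theory*.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis* **18**(3), 218–244.

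## Appendix A: Proofs of main results

**Proof of Lemma 1.** (i) Every record in $\Omega(B)$ costs at least $u(B)-L$, and clearly $V(B)\le u(B)$. The constraints of (1) grow with $k$, and no record contains a pattern with more than $L$ pairs. Finally, draw $\sigma\sim F$ and record a shortest path together with all its states. The law of this record is feasible in (1) and has cost $V(B)$.

(ii) The value $W_1(B)$ depends on $F$ only through its marginals. By (i), it is at most the stated minimum.

Conversely, draw $(S,x)$ from an optimal $Q$. Complete $x$ to a state vector by giving each unassigned uncertain arc $a$ the state $i$ with probability proportional to $F(\{(a,i)\})-Q((a,i)\in x)$. These numbers are nonnegative, and their sum over $i$ is the probability that $a$ is unassigned. The completed vector therefore has the required marginals. Under it, the length of $S$ is at most $\mu(S,x)$.

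(iii) Fix $B$ and an optimal $Q$ for $W_L(B)$. Every record in its support has $F(x)>0$, where $F(\emptyset)=1$. Summing over this support, put
$$Z(\sigma):=\sum_{\omega=(S,x)}\frac{Q(\omega)}{F(x)}\mathbf 1\{x\subseteq\sigma\}.$$
By independence, $\Pr(x'\subseteq\sigma\mid x\subseteq\sigma)/F(x')$ is either $0$ or $1/F(x\cap x')$. Grouping the records $(S',x')$ by $\xi=x\cap x'$ and using (1) gives
$$\mathbb E[Z\mid x\subseteq\sigma]\le\sum_{\xi\subseteq x}\frac{Q(\xi\subseteq x')}{F(\xi)}\le2^L .$$

Let $\gamma(\omega):=\max\{0,u(B)-\mu(\omega)\}$. When $x\subseteq\sigma$, the shortest path has length at most $u(B)-\gamma(\omega)$. Average this bound over such records with weights $Q(\omega)/(F(x)Z)$, and use the bound $u(B)$ when $Z=0$. By Jensen's inequality,
$$u(B)-V(B)\ge\sum_\omega Q(\omega)\gamma(\omega)\,\mathbb E[1/Z\mid x\subseteq\sigma]\ge2^{-L}\big(u(B)-W_L(B)\big).$$
Since $\bar u\ge u(B)$, it follows that $\bar u-W_L(B)\le2^L(\bar u-V(B))$. Now choose $B$ to attain $V$. ■

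**Proof of Lemma 2.** Program (1) is feasible and bounded, so linear programming duality gives the formula with $y\ge0$ unrestricted from above. Records with $x=\emptyset$ show that $\varphi(B,y)\le u(B)$.

Truncate every toll at $L$. A record that contains a truncated toll still has tolled cost at least $(u(B)-L)+L=u(B)$. Thus $\varphi(B,y)$ is unchanged, while $\sum_\xi y_\xi F(\xi)$ does not increase. ■

**Proof of Lemma 3.** Take a topological order of the original network with the source first and the sink last. For each switch, insert $f_1,g_1,b_1,f_2,g_2,b_2,\dots,f_q,g_q$ just after its tail $f$. This is a topological order of the new network.

Suppose a switch has $d\ge1$ unblocked controls. Each consecutive pair $j<j'$ among them defines a route
$$\text{source}\to f_j\to g_j\to b_j\to\dots\to b_{j'-1}\to f_{j'}\to g_{j'}\to\text{sink}.$$
It consists of known arcs and costs $-\Lambda$. These $d-1$ routes use disjoint bundles of trap arcs. An action that cuts all of them spends at least
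$$(q-d)+(K+2)(d-1)=q-1+(K+1)(d-1)$$
units on this switch. A switch with $d=0$ absorbs at least $q$ units. If all such routes in all switches are cut, the budget forces $d\le1$ in every switch. This proves the claim about improper actions.

A path that visits a node $b_j$ passes through two distinct controls of one switch. Under a proper action, the only trap arcs on an unblocked path are therefore those of cost $\Lambda$. A path using one costs at least $\Lambda-D>D$. ■

**Proof of Lemma 4.** The size and independence claims follow from the construction. A path uses at most one lane per gadget. The gadgets it visits lie along a directed path of $G$, which extends to a source–sink path. Conversely, every path of $G$ can be followed using one lane for each of its uncertain arcs. So $L$ is unchanged.

Primes will refer to $I(n,q,z)$. For a set $E$ of lanes in distinct gadgets, let $\xi(E)$ be the pattern formed by their types. If these lanes are genuine, both definitions of the state law give
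$$\Pr(E\text{ is open})=F(\xi(E))\,n^{-|E|},\tag{3}$$
and, for every further genuine lane $e$,
$$\Pr(E\cup\{e\}\text{ is open})\le\tfrac1n\Pr(E\text{ is open}).\tag{4}$$
All records of $I$ have costs in $[-D,D]$.

*Step 1: $W_k'\le W_k$.* An improper action has value at most $-\Lambda<W_k$. Let $B'$ be proper. Let $B$ be the set of arcs of $G$ whose gadgets contain an extra arc of $B'$. Then $|B|\le K$, and in all other gadgets the gate, the backup and the live lanes are usable. In particular, $B'$ leaves a path unblocked.

Draw $(S,x)$ from an optimal solution $Q$ for $W_k(B)$ and follow $S$ through the gadgets. At an unassigned uncertain arc, take the backup. For each $(a,i)\in x$, independently choose a uniform switch of type $(a,i)$, take its live lane, and label it open. Call the resulting law $Q_{B'}$. It has expected cost $W_k(B)$ and does not depend on $z$.

Let $E$ be a nonempty set of at most $k$ lanes. It has probability zero of lying on the path unless its lanes are live and in distinct gadgets. In that case
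$$Q_{B'}(E\text{ lies on the path})=Q(\xi(E)\subseteq x)\,n^{-|E|}\le F(\xi(E))\,n^{-|E|}.\tag{5}$$
Removing the decoys from $E$ can only increase the right side. By (3), the right side is therefore at most $\Pr(E\text{ is open})$. No lane is ever labeled closed, so $Q_{B'}$ is feasible. Hence $W_k'(B')\le W_k$.

*Step 2: $W_k'\ge W_k$.* Given $B\in\mathcal B$, let $B'$ consist of all decoy controls, the known arcs of $B$, and the gates of the uncertain arcs of $B$. This action is proper.

Map each record of $\Omega'(B')$ to a record of $\Omega(B)$ as follows. If it uses a trap arc, map it to any record with empty pattern, which is cheaper by Lemma 3. Otherwise, project its path to $G$, and let $x$ be the set of types of its lanes labeled open. This preserves the cost.

Let $Q'$ be feasible for $W_k'(B')$ and let $\xi\in\Xi_k$. The event $\xi\subseteq x$ requires that one of the $n^{|\xi|}$ genuine sets $E$ with $\xi(E)=\xi$ be labeled open. By (3) and a union bound, it has probability at most $F(\xi)$. So the image of $Q'$ is feasible, and $W_k'(B')\ge W_k(B)$.

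*Step 3: $V'\ge V$.* Use the action $B'$ of Step 2. Paths with trap arcs are never shortest. In the non-product construction, crossing the gadget of $a$ costs at least $\mu_a(\sigma_a)$.

In the product construction, the cheapest crossing costs of the gadgets are independent. For $c<u_a$, a union bound shows that the cheapest crossing of $a$ costs at most $c$ with probability at most $\Pr(\mu_a(\sigma_a)\le c)$. It thus stochastically dominates $\mu_a(\sigma_a)$. In both cases $V'(B')\ge V(B)$. ■

**Proof of Theorem 1.**

*Step 1: a response law that does not depend on the key.* For an improper $B'$, let $R_{B'}$ be concentrated on a path of known arcs with cost $-\Lambda$.

For a proper $B'$, take $B$ and $Q_{B'}$ from Step 1 of the previous proof. The *safe path* follows a path attaining $u(B)$ and uses the backup at every uncertain arc. It contains no lanes, and by Lemma 1 it costs $u(B)\le W_k+L$. Let $R_{B'}$ choose the safe path with probability $k/n$, and draw from $Q_{B'}$ otherwise.

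In both cases, $R_{B'}$ has expected cost at most $W_k+Lk/n$ when all lanes used are open.

*Step 2: imitation.* Let $B'$ be proper, and let $J$ be the set of lanes that are both live and genuine. Call $B'$ *exposing* if $|J|>k$. Improper actions are not exposing.

Suppose $|J|\le k$, and let $O$ be the random set of open lanes in $J$. For nonempty $E\subseteq J$, put
$$p_E:=R_{B'}(S\cap J=E),\qquad p_E':=\Pr(O=E).$$
If two lanes of $E$ share a gadget, then $p_E=0$. Otherwise (5), (3) and (4) give
$$p_E\le\Big(1-\frac kn\Big)\Pr(E\text{ is open})\le\Big(1-\frac{|J\setminus E|}{n}\Big)\Pr(E\text{ is open})\le p_E'.$$

The evader sees $O$. If $O=E\ne\emptyset$, then with probability $p_E/p_E'$ it draws a path from $R_{B'}$ conditioned on $S\cap J=E$. In all remaining cases it draws from $R_{B'}$ conditioned on $S\cap J=\emptyset$, an event of probability at least $k/n$.

The chosen path has law exactly $R_{B'}$. Every lane on it is open, because it is a decoy or belongs to $O$. The path thus determines the entire feedback, whose law does not depend on $z$.

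After an improper action the evader follows $R_{B'}$. After an exposing action it takes the safe path.

*Step 3: exposure is unlikely.* Consider a reference process in which the policy always receives a path drawn from $R_{B^t}$, with all its lanes open. This process does not involve $z$. For each $z$, the real and reference processes have the same law up to and including the choice of the first exposing action.

For a fixed proper action and a uniform key, $|J|$ is binomial with parameters $h$ and $1/q$. The action is therefore exposing with probability at most $\binom h{k+1}q^{-(k+1)}$. Apply a union bound over the periods of the reference process. Averaged over $z$, the probability of any exposure by period $T$ is at most $T\binom h{k+1}q^{-(k+1)}$.

A non-exposing period has conditional expected cost at most $W_k+Lk/n$. An exposing period costs at most $W_k+L$. The bound follows. ■

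**Proof of Theorem 2.** Place $k$ switches of $q$ lanes in series, add a bypass of known cost 1, and apply Section 4.1 with $K=0$. The proper actions correspond to the vectors in $[q]^k$. A lane costs 0 when open and 1 when closed.

Put $\delta:=\frac14\sqrt{q^k/T}\le\frac14$. A key $z\in[q]^k$ selects one lane per switch, which is open with probability $(1-\delta)/2$. The other lanes are open with probability $1/2$, and all lanes are independent. Let
$$p_0:=2^{-k}(1-\delta)^{k-1}\in[3^{-k},\tfrac12],\qquad p_1:=(1-\delta)p_0 .$$
Under a proper action, the only record of cost below 1 shows all $k$ live lanes open. This event has probability $p_1$ under action $z$, and at least $p_0$ under every other proper action. Hence $W_k=V=1-p_1$.

Under action $z$, let the evader take the series route whenever it is fully open. Under any other proper action, let it accept a fully open route at random, so that it does so with overall probability exactly $p_0$. Otherwise it takes the bypass. After an improper action it takes a fixed path of known arcs with cost $-\Lambda$. Every period with an action other than $z$ then contributes at least $p_0\delta$ to the regret.

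Let $N_z$ count the plays of $z$. Let $\mathbb E_0$ refer to the process in which every proper action yields the series route with probability $p_0$. The Kullback–Leibler divergence of Bernoulli$(p_0)$ from Bernoulli$(p_1)$ is at most
$$\frac{(p_0\delta)^2}{p_1(1-p_1)}\le2\delta^2 .$$
The chain rule and Pinsker's inequality give $\mathbb E_zN_z\le\mathbb E_0N_z+T\delta\sqrt{\mathbb E_0N_z}$. Since $\sum_z\mathbb E_0N_z\le T$, concavity yields
$$q^{-k}\sum_z\mathbb E_zN_z\le\frac T{q^k}+T\delta\sqrt{\frac T{q^k}}\le\frac{3T}4 .$$
Some key therefore has regret at least $p_0\delta T/4\ge3^{-k}\sqrt{q^kT}/16$. ■

**Proof of Proposition 1.** Blocking the uncertain arcs outside the hidden set gives $V\ge(1-1/n)^n\ge1/4$.

For each action $B$, fix $n$ unblocked uncertain arcs, called live, and one unblocked known arc. Let $R_B$ take the known arc with probability $\varepsilon$, and otherwise take a uniform live arc at cost 0. Let $J$ be the set of live arcs in the hidden set.

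If $|J|\le\varepsilon n$, a given $e\in J$ is the only arc of cost 0 in $J$ with probability at least $(1-\varepsilon)/n$. The rule in Step 2 of the proof of Theorem 1 then reproduces $R_B$ exactly. If $|J|>\varepsilon n$, the evader takes the known arc.

Under a uniform hidden set, any $j$ given arcs all belong to it with probability at most $q^{-j}$. Hence $\Pr(|J|>\varepsilon n)\le2^nq^{-\varepsilon n}\le2^{-n}$. The argument of Step 3 of that proof bounds the average of $C(T)$ over hidden sets by $\varepsilon+T2^{-n}$. ■

**Proof of Theorem 3.** Objective (2) depends on $\rho$ only through the point $(\mathbb E_\rho y,\mathbb E_\rho\varphi^t)$, which ranges over the convex hull of a compact subset of $\mathbb R^{M+1}$. The objective is upper semicontinuous and is finite at some point. So a maximizer exists and has $\bar y^t>0$. By Carathéodory's theorem it can be taken to have finite support.

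By Lemma 2, choose $(B^*,y^*)$ with $y^*\in[0,L]^{\Xi_k}$ and $\varphi(B^*,y^*)-\sum_\xi y_\xi^*F(\xi)=W_k$. Put $v_\xi:=\max\{y_\xi^*,L/(MT)\}$. Since $\varphi$ is nondecreasing in the tolls,
$$\varphi(B^*,v)-\sum_\xi v_\xi F(\xi)\ge W_k-L/T.\tag{6}$$

*Step 1: a pathwise inequality.* The derivative of (2) at $\rho^t$ toward the point mass at $(B^*,v)$ is nonpositive. Thus
$$\varphi^t(B^*,v)-\mathbb E_{\rho^t}\varphi^t\le\beta\sum_\xi\Big[\big(w_\xi^t-1/\bar y_\xi^t\big)v_\xi-\big(w_\xi^t\bar y_\xi^t-1\big)\Big].\tag{7}$$

Define $\hat F_\xi^t:=y_\xi^tX_\xi^t/\bar y_\xi^t$. The update gives $1/\bar y_\xi^t=w_\xi^{t+1}-\hat F_\xi^t/\beta$. Using $s-1\ge\ln s$, and then $\ln(1+s)\ge s-s^2/2$ for $s\ge0$, we also get
$$w_\xi^t\bar y_\xi^t-1\ \ge\ \ln\frac{w_\xi^t}{w_\xi^{t+1}}+\ln\Big(1+\frac{y_\xi^tX_\xi^t}\beta\Big)\ \ge\ \ln\frac{w_\xi^t}{w_\xi^{t+1}}+\frac{y_\xi^tX_\xi^t}{\beta}-\frac{L^2X_\xi^t}{2\beta^2}.$$

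Let $\Phi^t:=\beta\sum_\xi(w_\xi^tv_\xi-\ln w_\xi^t)$. A record contains at most $L^k$ patterns of $\Xi_k$. Substituting into (7) therefore gives
$$\varphi^t(B^*,v)-v\cdot\hat F^t\ \le\ \mathbb E_{\rho^t}\varphi^t-y^t\cdot X^t+\frac{L^{k+2}}{2\beta}+\Phi^t-\Phi^{t+1}.\tag{8}$$

We have $\Phi^1\le\beta M(1+\ln L)$. Also $wv_\xi-\ln w\ge1+\ln v_\xi$ for all $w>0$. Hence
$$\Phi^1-\Phi^{T+1}\le\beta\sum_\xi\ln(L/v_\xi)\le\beta M\ln(MT).$$

*Step 2: the evader's selection.* Whatever the evader does, $X_\xi^t\le\mathbf 1\{\xi\subseteq\sigma^t\}$. Given the past and $\sigma^t$, the pair $(B^t,y^t)$ has law $\rho^t$. It follows that $\mathbb E\hat F_\xi^t\le\Pr(\xi\subseteq\sigma^t)$, and so
$$\sum_t\mathbb E\hat F_\xi^t\le T\,F(\xi).$$
This is the only place where the law of the states is used, and it holds in both cases of the theorem.

Since $\omega^t\in\Omega(B^t)$, we have $\varphi^t(B^t,y^t)-y^t\cdot X^t\le\bar\mu^t(\omega^t)$. Sum (8) over $t$, take expectations, and insert the value of $\beta$:
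$$\mathbb E\sum_t\bar\mu^t(\omega^t)\ \ge\ \mathbb E\sum_t\varphi^t(B^*,v)-T\sum_\xi v_\xi F(\xi)-\sqrt{2ML^{k+2}T\ln(MT)}.\tag{9}$$

*Step 3: the mean costs.* Fix $(a,i)$ and list the centered costs observed on arc $a$ in state $i$, padding the list with zeros. By A1, they form a martingale difference sequence with ranges of length at most 1. By the Azuma–Hoeffding inequality, the sum of the first $j$ terms exceeds $\sqrt{j\lambda}$ in absolute value with probability at most $2e^{-2\lambda}$.

Take a union bound over $a$, $i$ and $j\le T$. Outside an event of probability at most $1/(2T)$,
$$0\le\bar\mu_a^t(i)-\mu_a(i)\le2\sqrt{2\lambda/(\tau_{a,i}^t+1)}\qquad\text{for all }a,i,t.$$
When these inequalities hold, $\varphi^t(B^*,v)\ge\varphi(B^*,v)$. There are at most $LT$ traversals, divided among $mr$ pairs $(a,i)$. So the Cauchy–Schwarz inequality also gives
$$\sum_t\big(\bar\mu^t(\omega^t)-\mu(\omega^t)\big)\le4\sqrt{2\lambda\,mrLT}.$$

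On the exceptional event, each of these two comparisons loses at most $L$ per period. This costs at most $L$ in total expectation.

By A1, $T\,C(T)=\mathbb E\sum_t\mu(\omega^t)$. Combining these facts with (6) and (9),
$$\mathcal R_k(T)\le2L+\sqrt{2ML^{k+2}T\ln(MT)}+4\sqrt{2\lambda\,mrLT}.$$
Finally, $M\le(mr)^k$, $\ln(MT)\le k\lambda$ and $\lambda\ge1$. The right side is therefore at most $(2+5\sqrt2)\,L\sqrt{k(mrL)^kT\lambda}$, and $2+5\sqrt2<10$. ■

**Proof of Corollary 1.** (i) Let $k=\lfloor\alpha\rfloor$ and $T=\lceil|A_q|^\alpha\rceil$. By Lemma 4, every $I(n,q,z)$ has level-$k$ value $W_k$ and the same $L$. It has two states per uncertain arc and at most $|A_q|$ such arcs. Theorem 3 gives
$$\operatorname{val}_{n,q}(T)\ge W_k-10L\sqrt{k\,(2L|A_q|)^k\ln(4|A_q|T)/T}.$$
The error tends to zero because $\alpha>k$.

For large $q$ we have $n\ge k$, so Theorem 1 gives
$$\operatorname{val}_{n,q}(T)\le W_k+L\big(k/n+T(h/q)^{k+1}\big).$$
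Here $h=O(\ln q)$ and $T=O((q\ln q)^\alpha)$. This error tends to zero because $\alpha<k+1$.

(ii) Apply Theorem 1 with $k=\lfloor\varepsilon n\rfloor\ge L$, for which $W_k=W_L$. We have $k/n\le\varepsilon$ and
$$\binom h{k+1}q^{-(k+1)}\le2^{mrn}q^{-\varepsilon n}\le2^{-n}.$$
The claim follows from $T\le\varepsilon2^n$. ■
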